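# Unknown Preferences, Biased Encouragements and Heterogeneous Effects: Sharp Caseload Thresholds in a Paired Instrumental Variable Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physician's preference is not observed. It is inferred from a finite caseload. We determine how much data a sensitivity analysis needs in order to tolerate as much hidden bias as it could if preferences were known. The design has $K$ disjoint blocks, each with two surgeons who share $N$ matched pairs. Treatment and outcome are binary, and the exclusion restriction holds. Power is computed in a favorable situation where the two surgeons disagree on a fraction $w\le 1/2$ of patients and the first stage is at least as insensitive to bias as the outcome.

Ranking the surgeons reliably by their operating rates requires $I=Nw^2\to\infty$. For the hypothesis of no effect, ranking is unnecessary: $N\ge2$ and $KI^2\to\infty$ are necessary and sufficient. For the finite-population effect ratio with arbitrary heterogeneous effects, $I\to\infty$ is necessary and sufficient, however many surgeons there are. Under monotonicity of unknown direction, the necessary and sufficient conditions become $Nw\to\infty$ and $KI^4\to\infty$. Monotonicity thus reduces the required caseload to its square root. The tests attaining these thresholds are valid in finite samples.

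## 1. Introduction

### 1.1 Physician preference as an instrument

Surgeons who see similar patients differ in how readily they operate. Emergency patients rarely choose their surgeon, so the surgeon's preference can serve as an instrument for surgery, following an idea of Brookhart et al. (2006). Fogarty, Lee, Kelz and Keele (2021), hereafter FLKK, study colitis and diverticulitis in this way. They classify surgeons by observed operating rate and pair similar patients across the two classes. They then ask how much bias in the assignment of surgeons would overturn their conclusions about the effect ratio.

### 1.2 Hidden bias and heterogeneous effects with a known instrument

The method of FLKK has two attractive features. With binary outcomes, allowing effects to vary costs nothing: their test of a zero effect ratio coincides with the usual sensitivity analysis for McNemar's test. The test also does not need monotonicity. In randomized experiments, McNemar's test is now known to be valid under heterogeneous effects even in finite samples (Sudijono, Dobriban and Tchetgen Tchetgen 2026).

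This theory takes as given which surgeon prefers to operate. When preferences differ modestly, observed operating rates often put two surgeons in the wrong order. Each error dilutes the signal, while the allowance for hidden bias stays the same. We ask how much of this loss is unavoidable.

### 1.3 The price of not knowing preferences

We study $K$ disjoint blocks of two surgeons, each block holding $N$ pairs with binary outcomes. Let $w\le1/2$ be the compliance rate in the favorable situation of §3.1, and put $I=Nw^2$. Assume the exclusion restriction and Condition 1 on the first stage. Theorem 1 gives the following requirements for retaining the robustness that known preferences would provide.

| Null hypothesis | Caseload | Number of blocks |
|---|---|---|
| No effect for any patient | $N\ge2$ | $KI^2\to\infty$ |
| Effect ratio $\le0$, pairs iid within blocks | $N\ge4$ | $KI^4\to\infty$ |
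| Effect ratio $\le0$, finite population, monotonicity | $Nw\to\infty$ | $KI^4\to\infty$ |
| Effect ratio $\le0$, finite population | $Nw^2\to\infty$ | no condition |

Each row is sufficient. Each entry is also necessary for every test, except that the necessity of $N\ge4$ is proved only for $w\to0$.

Neither feature in §1.2 survives when preferences are unknown. Heterogeneity has a price, and monotonicity determines how large it is. The third row is the main result. Under monotonicity, the expected number of compliers in each block must diverge, but the surgeons may remain impossible to rank.

The closest earlier work is as follows.

- Small and Rosenbaum (2008) relate design sensitivity to the strength of a known instrument.
- Products of distinct observations underlie jackknife instrumental variable methods (Angrist, Imbens and Krueger 1999). Without hidden bias, $KI^2\to\infty$ corresponds to the identification condition of Mikusheva and Sun (2022).
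- Yap (2024) and Vestre (2026) allow weak instruments and heterogeneous effects. They study the two-stage least squares estimand without hidden bias. The effect ratio instead depends on the unknown *sign* of each first stage.
- The preprint *Testing the Judge Leniency Design* (arXiv:2612.43978) studies how the difficulty of ranking judges affects tests of instrument validity.

Our proofs borrow polynomial approximation and moment matching from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Certifying a two-point mixture by four moments is an idea from the theory of moment matrices (Lindsay 1989). These methods normally start from identically distributed replicates, which a finite population with heterogeneous effects does not supply. The new step is to show that monotonicity and exclusion substitute for replication once $Nw$ is large, and that no method succeeds earlier.

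## 2. A matched design with unknown preferences

### 2.1 Notation

Block $k=1,\dots,K$ has two surgeons, arbitrarily labeled $1$ and $0$, and pairs $i=1,\dots,N$ of patients $j=1,2$. Each surgeon sees one patient from each pair. Under surgeon $z$, a patient would receive treatment $d_{kij}(z)\in\{0,1\}$ and have outcome $y_{kij}(z)\in\{0,1\}$.

The *record* of a pair is $O_{ki}=(D^1,Y^1,D^0,Y^0)$. It lists the treatment and outcome of the patient seen by surgeon 1, then those of the patient seen by surgeon 0. Tests are functions of the $KN$ records. Write $S_{ki}=D^1-D^0$ and $\zeta_{ki}=Y^1-Y^0$. Their averages over the two possible assignments are

$$
s_{ki}=\tfrac12\sum_j\{d_{kij}(1)-d_{kij}(0)\},\qquad
\tau_{ki}=\tfrac12\sum_j\{y_{kij}(1)-y_{kij}(0)\}.
$$

The unknown sign $g_k=\operatorname{sgn}\sum_i s_{ki}$, with $\operatorname{sgn}0=0$, says which surgeon would operate on more of the block's patients. Put $\Lambda_k=g_k\sum_i\tau_{ki}$. The effect ratio for assignment to that surgeon is

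$$
\lambda=\frac{\sum_k\Lambda_k}{\sum_k\left|\sum_i s_{ki}\right|}.
$$

### 2.2 A model for biased encouragements

Assignments are independent across pairs, and patient 1 goes to surgeon 1 with probability $\pi_{ki}$. The model of Rosenbaum (2002) at level $\Gamma\geq1$ is

$$
|2\pi_{ki}-1|\le\kappa,\qquad \kappa=\frac{\Gamma-1}{\Gamma+1}. \tag{1}
$$

A *configuration* specifies all potential treatments, potential outcomes and probabilities $\pi_{ki}$.

### 2.3 Instrumental variable assumptions and null hypotheses

We assume the exclusion restriction throughout: $d_{kij}(1)=d_{kij}(0)$ implies $y_{kij}(1)=y_{kij}(0)$. *Monotonicity* means that, in each block, either $d_{kij}(1)\ge d_{kij}(0)$ for all patients or the reverse holds for all patients. The direction is unknown. Under monotonicity, $\lambda$ is the average effect among compliers.

We consider four hypotheses.

- $H_{sharp}$: $y_{kij}(1)=y_{kij}(0)$ for every patient.
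- $H_{weak}$: $\sum_k\Lambda_k\le0$. Populations in which $\lambda$ has a zero denominator are included.
- $H_{mono}$: $H_{weak}$ together with monotonicity.
- $H_{iid}$: the pairs in block $k$, including their $\pi_{ki}$, are independent draws from an arbitrary block-specific law. The inequality $\sum_k\Lambda_k\le0$ holds with $s_{ki}$ and $\tau_{ki}$ replaced by their expectations.

A test has level $\alpha$ at $\kappa$ if, for the given $K$ and $N$, it rejects with probability at most $\alpha$ under every member of the hypothesis that obeys (1). For $H_{iid}$ this probability includes the sampling of pairs. For the other hypotheses, only assignments are random.

## 3. Caseloads and the power of a sensitivity analysis

### 3.1 A favorable situation with the ranking concealed

As in FLKK, power is computed when there is an effect and no bias. Independent fair signs $G_k$ determine the higher-preference surgeon, who is surgeon 1 when $G_k=1$. Patients are independent and assignments are fair.

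With probability $w\in(0,1/2]$, a patient is a complier, whose outcome has mean $\gamma_1$ with surgery and $\gamma_0$ without. Otherwise the patient has the same treatment and outcome under both surgeons, equal to $(d,y)$ with probability $f_{dy}$. The constants $f_{dy}>0$ and $0<\gamma_0<\gamma_1<1$ are fixed. Put $\delta=\gamma_1-\gamma_0$.

Then $E(S\mid G)=Gw$ and $E(\zeta\mid G)=G\delta w$. If the $G_k$ were known, the test of FLKK would have design sensitivity

$$
\tilde\Gamma=\frac{1+\kappa_w}{1-\kappa_w},\qquad \kappa_w=\frac{\delta w}{E|\zeta|}.
$$

This is the formula in their Proposition 7. No test can do better.

**Proposition 1.** *For each of the four hypotheses, a test with level $\alpha$ at some $\kappa\ge\kappa_w$ has power at most $\alpha$ in the favorable situation.*

The null populations in the proof are monotone in the directions $G_k$, so knowing the ranking would not raise this ceiling.

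### 3.2 What is lost by estimating the ranking

Suppose pair $i$ is oriented by $\hat g=\operatorname{sgn}\sum_{i'\ne i}S_{ki'}$, with ties broken at random. The FLKK score is then $\hat g\zeta_{ki}-\kappa|\zeta_{ki}|$. At $\kappa=r\kappa_w$ its mean is $\delta w\{E(G\hat g)-r\}$.

If $N\to\infty$ with $I$ bounded, the central limit theorem gives

$$
E(G\hat g)=2\Phi\big(\sqrt{I/E|S|}\big)-1+o(1).
$$

For $w=0.05$, $N=100$ and $E|S|=1/2$, this is about $0.52$. Roughly half of the tolerance for bias is lost, even with infinitely many surgeons.

### 3.3 Sharp thresholds

Call a sequence of triples $(K,N,w)$ *adequate* for a hypothesis if, for all $r,\alpha\in(0,1)$, there are tests with level $\alpha$ at $\kappa=r\kappa_w$ whose power in the favorable situation tends to one. Adequacy means that every fraction of the ceiling in Proposition 1 can be attained.

**Condition 1.** $\delta E|S|\le E|\zeta|$ along the sequence.

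Equivalently, $\kappa_w\le w/E|S|$: the first stage is at least as insensitive to bias as the effect on the outcome.

**Theorem 1.** *Assume Condition 1, and let $I=Nw^2$.*

1. *The sequence is adequate for $H_{sharp}$ if and only if $N\ge2$ eventually and $KI^2\to\infty$.*
2. *It is adequate for $H_{iid}$ if $N\ge4$ eventually and $KI^4\to\infty$. The second requirement is necessary, and so is the first when $w\to0$.*
3. *It is adequate for $H_{mono}$ if and only if $Nw\to\infty$ and $KI^4\to\infty$.*
4. *It is adequate for $H_{weak}$ if and only if $I\to\infty$.*

Condition 1 is used only for sufficiency in parts 2–4. Section 4 constructs the tests, and §5 describes the obstructions. Proofs are in the appendix.

## 4. Sensitivity analyses that do not rank the surgeons

### 4.1 An exact test of no effect

Let $n_k=\sum_i|\zeta_{ki}|$, and let $X_k$ be independent binomial variables with $n_k$ trials and success probability $\Gamma/(1+\Gamma)$. Define

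$$
T=\sum_k\Big(\sum_i\zeta_{ki}\Big)^2,\qquad T^*=\sum_k(2X_k-n_k)^2.
$$

Reject when $T$ exceeds the $1-\alpha$ quantile of $T^*$.

**Proposition 2.** *Under $H_{sharp}$ and (1), $T$ is stochastically no larger than $T^*$, and the bound is attained. In the favorable situation with $\kappa=r\kappa_w$ and fixed $r<1$, the power tends to one if $N\ge2$ and $KI^2\to\infty$.*

For any fixed $w$, two pairs per block therefore recover the full design sensitivity $\tilde\Gamma$. Multiplying two pair differences removes the unknown sign. It squares the signal, but it also squares the largest possible bias.

This test is not valid for $H_{weak}$ or $H_{mono}$, since effects of opposite signs in different blocks also make $T$ large.

### 4.2 A valid approach with heterogeneous effects

Define the vector

$$
\xi_{ki}=\big(S_{ki},\ \zeta_{ki},\ \kappa|S_{ki}|,\ \kappa|\zeta_{ki}|\big).
$$

Fix an even integer $q$. For each multiset $\mathbf l=\{l_1,\dots,l_p\}$ of coordinates, with $1\le p\le q$, put

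$$
U_{\mathbf l}=\sum_k\ \sum_{i_1,\dots,i_p\ \text{distinct}}\xi_{ki_1l_1}\cdots\xi_{ki_pl_p}.
$$

There are $M=\binom{q+4}{4}-1$ such statistics. The test $\varphi_q$ rejects a hypothesis if no member of it obeying (1) satisfies

$$
|U_{\mathbf l}-EU_{\mathbf l}|\le\{M\operatorname{var}(U_{\mathbf l})/\alpha\}^{1/2}\quad\text{for all }\mathbf l. \tag{2}
$$

The mean and variance in (2) are computed under that member. By Chebyshev's inequality and a union bound, $\varphi_q$ has level $\alpha$ for all $K$ and $N$. It requires no knowledge of $w$ or $\delta$.

Its power can be described in a setting that allows preferences and patient mix to vary across blocks. For $m\in\mathbb R^4$ and $\epsilon\ge0$, let

$$
h_\epsilon(m)=
\begin{cases}
\operatorname{sgn}(m_1)\,m_2-m_4, & |m_1|>|m_3|+\epsilon,\\
-|m_2|-m_4, & \text{otherwise.}
\end{cases}
$$

At $m=E\xi/w$, the first line is the scaled mean of the correctly oriented FLKK score. The second line takes the less favorable orientation when bias could come close to reversing the first stage.

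**Proposition 3.** *Fix $B\ge1$ and $\epsilon>0$. There is an even $q$ with the following property. Suppose the records are independent, and identically distributed within each block. For a scale $w\in(0,1]$, put $m_k^*=E\xi_{k1}/w$, and suppose*

$$
\kappa\le Bw,\qquad \|m_k^*\|\le B,\qquad K^{-1}\sum_k h_\epsilon(m_k^*)\ge\epsilon,\qquad KI^q\to\infty .
$$

*Then the power of $\varphi_q$ tends to one against $H_{iid}$ if $N\ge q$, against $H_{mono}$ if $Nw\to\infty$, and against $H_{weak}$ if $I\to\infty$.*

*In the favorable situation, under Condition 1 and with $\kappa=r\kappa_w$ for fixed $r<1$, these conclusions hold with $q=4$ whenever $KI^4\to\infty$.*

Products of distinct pairs estimate powers of a block's total effect, except that they omit diagonal terms such as $\sum_i s_{ki}^2$. In general this term can be of order $N$, against a signal of order $(Nw)^2$. That comparison gives the threshold $Nw^2$.

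Under monotonicity, $\sum_i s_{ki}^2\le|\sum_i s_{ki}|$. The omitted term is now bounded by the total itself, and the threshold falls to $Nw$. Exclusion transfers the same bound to outcomes.

**Remark 1.** The first part of Proposition 3 also holds for outcomes in $[0,1]$ and a null value $\lambda_0$. Replace $\zeta$ by $(\zeta-\lambda_0S)/(1+|\lambda_0|)$, and transform $\tau$ likewise. The proof uses the outcomes only through $|\zeta|\le1$ and, under monotonicity, $|\tau|\le|s|$.

## 5. How heterogeneous effects defeat smaller studies

Consider a pair in which one patient has surgery and outcome 0, while the other has no surgery and outcome 1. They may be an always-taker and a never-taker. They may instead be two compliers whose effect is $-1$. If the block has no other compliers, the second explanation obeys monotonicity whichever surgeon operated. Such ambiguous blocks can outweigh the true effect.

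**Proposition 4.** *Fix $N$ and $w$ such that*

$$
\delta Nw<(1-w)^{2N}\{1-(1-2f_{10}f_{01})^N\}.
$$

*As $K\to\infty$, every sequence of level-$\alpha$ tests of $H_{mono}$ has power at most $\alpha+o(1)$ in the favorable situation, even at $\Gamma=1$.*

The inequality holds for $w=0.02$, $N=40$, $\delta=0.2$ and $f_{dy}=1/4$. With these values, no number of surgeons establishes the sign of the finite-population complier effect.

Two further obstructions complete Theorem 1. First, a few blocks with large positive effects can imitate the first three moments of the favorable situation, while bias conceals negative effects in the other blocks. This produces the exponent in $KI^4$. Second, without monotonicity, variation of order $\sqrt N$ in operating counts can be attributed to real preference. This produces the threshold $Nw^2$.

## 6. Summary

In the design studied here, a preference-based instrument can deliver its full robustness to hidden bias even when surgeons cannot be ranked. Two patients per surgeon suffice for the hypothesis of no effect. With arbitrary heterogeneous effects in a finite population, the critical caseload is of order $1/w$ under monotonicity and $1/w^2$ without it.

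The thresholds concern disjoint two-surgeon blocks with no outside information on preferences. The lower bounds concern binary outcomes and the favorable situation of §3.1. The test $\varphi_q$ is conservative and requires a search over the null hypothesis. We have not optimized its constants or its computation.

## Appendix A. Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $(K,N,w)$ or on the configuration. A bar denotes an average over blocks. For any law with independent records, put

$$
\mu_{ki}=E\xi_{ki},\qquad m_k=\frac{\sum_i\mu_{ki}}{Nw},\qquad b_k=1+\|m_k\|,\qquad \mathcal M=\overline{b^q}.
$$

Write $m^{\mathbf l}=m_{l_1}\cdots m_{l_p}$ and $u_{\mathbf l}=U_{\mathbf l}/\{K(N)_pw^p\}$, where $(N)_p=N(N-1)\cdots(N-p+1)$.

### A.1 A consequence of the null

**Lemma 1.** *Under (1) and any of $H_{weak}$, $H_{mono}$ or $H_{iid}$, we have $\overline{h_0(m)}\le0$.*

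*Proof.* We use the expectation bound of Fogarty (2020). If $|2\pi-1|\le\kappa$, checking the two signs of $v$ gives $\pi(v-\kappa|v|)\le(1-\kappa^2)v/2$. Summing over the two assignments yields

$$
E(\pm\zeta_{ki}-\kappa|\zeta_{ki}|)\le\pm(1-\kappa^2)\tau_{ki}.
$$

The same holds for $S_{ki}$ and $s_{ki}$. Hence $|m_{k1}|>m_{k3}$ implies $g_k=\operatorname{sgn}(m_{k1})$. In all cases, including $g_k=0$,

$$
h_0(m_k)\le g_km_{k2}-m_{k4}\le(1-\kappa^2)\Lambda_k/(Nw).
$$

Sum over $k$. For $H_{iid}$, first average the pairwise inequalities over the sampling of pairs. ∎

### A.2 Moments without replication

**Lemma 2.** *Suppose $N\ge q$ and $\sum_i\|\mu_{ki}\|^2\le(\eta Nwb_k)^2$ for all $k$, where $\eta\le1$. Then, with $C$ depending only on $q$,*

$$
|Eu_{\mathbf l}-\overline{m^{\mathbf l}}|\le C(\eta^2+N^{-1})\mathcal M,\qquad
\operatorname{var}(u_{\mathbf l})\le C\mathcal M^2\sum_{a=1}^q(KI^q)^{-a/q}.
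$$

*If $\mu_{ki}$ does not depend on $i$, the assumption on the means holds with $\eta=1$, and $Eu_{\mathbf l}=\overline{m^{\mathbf l}}$.*

*Proof.* Fix a block and drop $k$. Inclusion–exclusion over partitions $\mathcal P$ of $\{1,\dots,p\}$ gives

$$
\sum_{\text{distinct}}\ \prod_{a=1}^p\mu_{i_al_a}
=\sum_{\mathcal P}\prod_{J\in\mathcal P}\Big\{(-1)^{|J|-1}(|J|-1)!\sum_i\prod_{a\in J}\mu_{il_a}\Big\}. \tag{3}
$$

The partition into singletons contributes $(Nw)^pm^{\mathbf l}$. For $|J|\ge2$, the inner sum has absolute value at most $(\sum_i\|\mu_i\|^2)^{|J|/2}\le(\eta Nwb)^{|J|}$. The other partitions therefore contribute at most $C\eta^2(Nwb)^p$ in absolute value. Since $N^p/(N)_p=1+O(1/N)$, the first bound follows.

Now omit up to $q$ indices $i$ from (3). Each singleton sum is at most $(1+q)Nwb$ in absolute value, so the whole expression is at most $C(Nwb)^p$ in absolute value.

Expand the block's contribution to $U_{\mathbf l}$ in the centered vectors $\xi_i-\mu_i$. Group terms by the set $A$ of indices that carry a centered factor. Groups with different $A$ are uncorrelated. A group with $|A|=a\ge1$ is bounded by $C(Nwb)^{p-a}$, and there are at most $N^a$ such groups. Thus

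$$
\operatorname{var}(u_{\mathbf l})\le C\sum_{a=1}^q I^{-a}K^{-2}\sum_k b_k^{2(q-a)}.
$$

We have $b_k^{q-a}\le(K\mathcal M)^{1-a/q}$ and $\sum_kb_k^{q-a}\le K\mathcal M$. Together with $\mathcal M\geq 1$, these give the variance bound. The last assertion follows from $\mu_{ki}=wm_k$. ∎

### A.3 Other explanations of the favorable situation

Let $P_{hi}$ and $P_{lo}$ be the favorable laws of one patient's $(D,Y)$ under the higher- and lower-preference surgeon. Let $\mathsf A_y$ and $\mathsf N_y$ denote an always-taker and a never-taker with outcome $y$. Let $\mathsf C_{yy'}$ denote a complier with outcome $y$ untreated and $y'$ treated.

**Lemma 3.** *For each $t\in[0,1]$ and each $G$, there is a random configuration $\mathcal R_t$ of one pair with the following properties.*

1. *It obeys exclusion and monotonicity in direction $G$. Its record has the favorable law given $G$.*
2. *It obeys (1) with $\kappa=r_t\kappa_w$. Here $r_t$ does not depend on $w$, $r_0=0$, $r_1=1$, and $r_t<1$ for $t<1$.*
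3. *The types seen by the two surgeons are independent. For either surgeon, each noncomplier type has probability at least $c$, and compliers have probability at most $Cw$. The two type distributions differ by at most $Cw$. These bounds are uniform in $t$.*
4. *The only type with an effect is $\mathsf C_{01}$, which has probability $(1-t)\delta w$.*

*Proof.* Let $\nu$ put masses $(1-w)f_{1y}$ and $(1-w)f_{0y}$ on $\mathsf A_y$ and $\mathsf N_y$. Let it put masses $w(1-\gamma_1)$, $w\gamma_0$ and $w\delta$ on $\mathsf C_{00}$, $\mathsf C_{11}$ and $\mathsf C_{01}$. It generates $P_{hi}$ and $P_{lo}$ under the respective surgeons.

For $y=0,1$, define a law $\nu_y$ on types without an effect by

$$
\nu_y(\mathsf A_y)=P_{lo}(D=1\mid Y=y),\qquad
\nu_y(\mathsf N_y)=P_{hi}(D=0\mid Y=y),
$$

with the remaining mass on $\mathsf C_{yy}$. That mass is nonnegative because $P_{hi}(1,y)\ge P_{lo}(1,y)$ and $P_{hi}(0,y)\le P_{lo}(0,y)$. It is at most $Cw$.

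For $v\in\{hi,lo\}$, set

$$
\nu_v^t=(1-t)\nu+t\sum_yP_v(Y=y)\,\nu_y .
$$

Under surgeon $v$, this generates $P_v$. Draw the two patients independently from $\nu_{hi}^t$ and $\nu_{lo}^t$, and number them at random. Properties 1, 3 and 4 follow.

Given the numbered types, the assignment odds are a quotient of two values of $\nu_{hi}^t/\nu_{lo}^t$. Put $\ell_y=P_{hi}(Y=y)/P_{lo}(Y=y)$. Then

$$
\ell_0<1<\ell_1\le C,\qquad \kappa_w=\frac{\ell_1-\ell_0}{\ell_1+\ell_0}.
$$

Since $0<\gamma_0<\gamma_1<1$, we have $\nu_{lo}^1\le C_0\nu$ for a constant $C_0$. Put $\omega=C_0t/(1-t+C_0t)$. Every value of $\nu_{hi}^t/\nu_{lo}^t$ lies between $1-\omega+\omega\ell_0$ and $1-\omega+\omega\ell_1$. Hence

$$
|2\pi-1|\le\kappa_w\,\frac{\omega(\ell_1+\ell_0)}{2(1-\omega)+\omega(\ell_1+\ell_0)}.
$$

Replacing $\ell_1+\ell_0$ by a constant upper bound defines $r_t$. ∎

To *freeze* a pair, draw its record and then replace both patients by patients whose $(d(1),y(1),d(0),y(0))$ equals that record. Set $\pi=1/2$ for this pair. If pairs are selected for freezing by their types alone, the law of the records is unchanged, and the other pairs keep their assignment probabilities. A frozen pair with $D^1\ne D^0$ obeys exclusion.

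### A.4 From random populations to bounds on power

Let $\mathbb P$ be the favorable law of one block's records.

**Lemma 4.** *Draw blocks independently from a common prior that obeys (1) and all requirements of a hypothesis other than $\sum_k\Lambda_k\le0$. Let $\mathbb Q$ be the resulting law of one block's records. Suppose $E\Lambda_k\le-a(E\Lambda_k^2)^{1/2}$ with $a>0$. Then every level-$\alpha$ test $\varphi$ satisfies*

$$
E_{\mathbb Q^K}\varphi\le\alpha+\frac{1-\alpha}{1+a^2K},\qquad
(E_{\mathbb P^K}\varphi)^2\le\{1+\chi^2(\mathbb P\|\mathbb Q)\}^K\,E_{\mathbb Q^K}\varphi .
$$

*If the prior always satisfies the hypothesis, the first bound is simply $\alpha$.*

*Proof.* By Cantelli's inequality, $\sum_k\Lambda_k>0$ with probability at most $1/(1+a^2K)$. Otherwise the test rejects with conditional probability at most $\alpha$. The second bound is the Cauchy–Schwarz inequality. ∎

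## Appendix B. Proofs

### B.1 Proposition 1

Given the $G_k$, draw every pair from $\mathcal R_1$. The records have the favorable law, no patient has an effect, monotonicity holds, and (1) holds at $\kappa_w$. The pairs are iid within blocks. The favorable law is therefore a mixture of null laws for each of the four hypotheses. ∎

### B.2 Proposition 2

Under $H_{sharp}$, the $n_k$ are fixed. Each $\sum_i\zeta_{ki}$ is a sum of $n_k$ independent signs with means in $[-\kappa,\kappa]$. Fix $x>0$ with the parity of $n_k$. The probability that the absolute sum is at least $x$ is affine in each mean, so it has a maximizer with all means equal to $\pm\kappa$. By reflection, assume that at least half are $+\kappa$.

Take a sign with mean $-\kappa$, and let $R$ be the sum of the others. Switching its mean to $+\kappa$ changes the probability by

$$
\kappa\{\Pr(R=x-1)-\Pr(R=1-x)\}.
$$

Write $R=R_0+R_1$, where $R_0$ contains equally many signs of each mean and $R_1$ contains only signs of mean $+\kappa$. The law of $R_0$ is symmetric and log-concave on $2\mathbb Z$, hence unimodal. Also, $\Pr(R_1=b)\ge\Pr(R_1=-b)$ for $b>0$. For $u\ge0$, the difference $\Pr(R=u)-\Pr(R=-u)$ therefore equals

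$$
\sum_{b>0}\{\Pr(R_1=b)-\Pr(R_1=-b)\}\{\Pr(R_0=u-b)-\Pr(R_0=u+b)\}\ge0 .
$$

Repeated switching shows that taking all means equal to $+\kappa$ maximizes every tail probability. Independence across blocks gives the stochastic bound and its attainment.

For power, note that $T-E(T^*\mid n_1,\dots,n_K)=U_{\{2,2\}}-U_{\{4,4\}}$. Apply Lemma 2 with $q=2$, conditionally on the $G_k$. After division by $K(N)_2w^2$, this difference converges in probability to $\delta^2(1-r^2)>0$.

The conditional variance of $T^*$ is at most $K(2N^2+4N^3\kappa^2)$, and $\kappa\le Cw$. On the same scale, the critical value therefore exceeds the conditional mean by at most

$$
C\alpha^{-1/2}\{(KI^2)^{-1}+(KI)^{-1}\}^{1/2}.
$$

This tends to zero because $KI\ge(KI^2)^{1/2}$. ∎

### B.3 Proposition 3

**Step 1: the omitted terms are small under the null.** Under $H_{weak}$, $\|\mu_{ki}\|\le2$, so Lemma 2 applies with $\eta^2=4/I$.

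Under $H_{mono}$, monotonicity and exclusion give $|\tau_{ki}|\le|s_{ki}|$ and $\sum_i|s_{ki}|=|\sum_is_{ki}|$. By (1), each coordinate of $\mu_{ki}-(s_{ki},\tau_{ki},0,0)$ has absolute value at most $\kappa$. Hence

$$
\|\mu_{ki}\|\le2|s_{ki}|+2\kappa,\qquad \Big|\sum_is_{ki}\Big|\le Nw|m_{k1}|+N\kappa .
$$

It follows that

$$
\sum_i\|\mu_{ki}\|^2\le2\sum_i\|\mu_{ki}\|\le4Nw|m_{k1}|+8N\kappa\le8BNw\,b_k .
$$

Lemma 2 thus applies with $\eta^2=8B/(Nw)$. In both cases, the assumptions give $\eta\to0$ and $N\to\infty$. Under $H_{iid}$, the statistics $u_{\mathbf l}$ are exactly unbiased.

Since $KI^q\to\infty$, every null member satisfying (2) has

$$
|u_{\mathbf l}-\overline{m^{\mathbf l}}|\le o(1)\,\mathcal M ,
$$

where $o(1)$ is deterministic and uniform over the hypothesis.

**Step 2: a surviving null member must reproduce the moments.** Under the alternative, Lemma 2 gives $u_{\mathbf l}-\overline{(m^*)^{\mathbf l}}\to0$ in probability. With probability tending to one, every null member satisfying (2) therefore has

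$$
|\overline{m^{\mathbf l}}-\overline{(m^*)^{\mathbf l}}|\le o(1)\,\mathcal M\quad\text{for all }\mathbf l .
$$

Because $q$ is even, $\|m\|^q$ is a polynomial of degree $q$. Hence

$$
\mathcal M\le2^{q-1}\big(1+\overline{\|m\|^q}\big)\le2^{q-1}(1+B^q)+o(1)\,\mathcal M,
$$

so $\mathcal M$ is bounded. Consequently,

$$
\overline{\Psi(m)}-\overline{\Psi(m^*)}\to0 \tag{4}
$$

uniformly over polynomials $\Psi$ of degree at most $q$ with bounded coefficients.

It suffices to find such a polynomial with $\Psi\le h_0$ on $\mathbb R^4$ and $\overline{\Psi(m^*)}$ bounded below by a positive constant. Then (4) contradicts Lemma 1, so no null member survives.

**Step 3: a general polynomial.** Put $\psi(m)=\min\{1,(|m_1|-|m_3|)_+/\epsilon\}$. The function

$$
\tilde h(m)=-|m_2|-m_4+\psi(m)\{|m_2|+\operatorname{sgn}(m_1)m_2\}
$$

is continuous, grows at most linearly, and satisfies $h_\epsilon\le\tilde h\le h_0$. By the Weierstrass theorem, there is a polynomial $\Psi_0$ with $\tilde h-\epsilon/4\le\Psi_0\le\tilde h$ on $\|m\|\le3B$. Set

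$$
\Psi(m)=\Psi_0(m)-\{\|m\|/(2B)\}^q .
$$

Choose an even $q$ exceeding the degree of $\Psi_0$. Take it large enough that $\Psi\le\tilde h$ on $\|m\|>3B$ and $2^{-q}\le\epsilon/4$. This choice depends only on $B$ and $\epsilon$. Then $\Psi\le h_0$ everywhere, and $\overline{\Psi(m^*)}\ge\epsilon/2$.

**Step 4: a quartic for the favorable situation.** Condition on the $G_k$. We have $\kappa\le Cw$, and each $m_k^*$ is one of

$$
m^\pm=\big(\pm1,\ \pm\delta,\ r\delta E|S|/E|\zeta|,\ r\delta\big).
$$

By Condition 1, the third coordinate is at most $r$. In particular, $\|m^\pm\|\le2$.

Put $\rho=(1-r)\delta/4$. Within distance $\rho$ of either point, $|m_1|>|m_3|$ and $h_0(m)\ge2\rho$. Outside these two balls,

$$
\Pi(m):=\|m-m^+\|^2\,\|m-m^-\|^2\ge c(1+\|m\|)^4,
$$

while $h_0(m)\ge-2\|m\|$. For a large constant $A$, the quartic $\Psi=2\rho-A\Pi$ therefore lies below $h_0$. Its coefficients are bounded, and $\Psi(m^\pm)=2\rho$. ∎

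### B.4 Proposition 4

We give a construction for every $t$, since it is needed again below. Draw $G$, then draw the $N$ pairs of a block independently from $\mathcal R_t$. Let $\mathcal E$ be the event that the block has no compliers and has at least one pair of types $\{\mathsf A_0,\mathsf N_1\}$. On $\mathcal E$, freeze the first such pair.

The frozen pair has $(s,\tau)=(1,-1)$ or $(-1,1)$. Every other patient in that block has $d(1)=d(0)$. The block therefore obeys monotonicity and has $\Lambda_k=-1$. Off $\mathcal E$, $\Lambda_k$ is half the number of $\mathsf C_{01}$ patients. The records still have law $\mathbb P$, and

$$
E\Lambda_k=(1-t)\delta Nw-\Pr(\mathcal E). \tag{5}
$$

At $t=0$ there is no bias, and $\Pr(\mathcal E)$ equals the right side of the inequality in Proposition 4. So (5) is negative. Apply Lemma 4 with $\mathbb Q=\mathbb P$. ∎

### B.5 Theorem 1

Sufficiency follows from Propositions 2 and 3. For necessity, note that adequacy passes to subsequences.

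Let $P_+$ and $P_-$ be the favorable laws of one record given $G=1$ and $G=-1$. Define

$$
\bar P=\tfrac12(P_++P_-),\qquad \Delta=\tfrac12(P_+-P_-),\qquad Q_x=\bar P+x\Delta .
$$

Each of the 16 possible records has $\bar P$-probability at least some constant $\beta>0$. Also $|\Delta|\le Cw$, so $\sigma^2:=\sum_o\Delta(o)^2/\bar P(o)\le Cw^2$.

Call a measure *symmetric* if it is unchanged by exchanging the surgeons. Every nonnegative symmetric measure on records is a mixture of fairly assigned pairs of noncompliers.

For random $x$, the density of $E(Q_x^{\otimes N})$ relative to $\bar P^{\otimes N}$ is

$$
\sum_{p=0}^N E(x^p)\,e_p . \tag{6}
$$

Here $e_p$ is the $p$th elementary symmetric polynomial in the variables $\Delta(O_i)/\bar P(O_i)$. Under $\bar P^{\otimes N}$, the $e_p$ are orthogonal with squared norms $\binom Np\sigma^{2p}$. The law $\mathbb P$ corresponds to a fair sign $x$.

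**Step 1: every hypothesis requires $N\ge2$ and $KI^2\to\infty$.** The law $\mathbb Q=\bar P^{\otimes N}$ arises from iid pairs with no compliers and no bias. These satisfy all four hypotheses. By (6),

$$
1+\chi^2(\mathbb P\|\mathbb Q)=\sum_{p\text{ even}}\binom Np\sigma^{2p}\le\cosh(N\sigma^2)\le e^{CI^2}.
$$

If $KI^2$ is bounded, Lemma 4 bounds the power by $C\sqrt\alpha$, which is below one for small $\alpha$. If $N=1$, then $\mathbb P=\mathbb Q$.

**Step 2: $H_{mono}$ requires $Nw\to\infty$.** Suppose $Nw$ is bounded, and use the construction in §B.4. By Lemma 3, each patient is a noncomplier with probability at least $\max(c,1-Cw)\ge e^{-C'w}$. The first pair has types $\{\mathsf A_0,\mathsf N_1\}$ with probability bounded away from zero. Hence $\Pr(\mathcal E)\ge c$, uniformly in $t$.

Choose a fixed $t<1$ for which (5) is at most $-c/2$. The second moment of $\Lambda_k$ is bounded. Lemma 4, with $\mathbb Q=\mathbb P$, bounds the power at $\kappa=r_t\kappa_w$ away from one, uniformly in $K$.

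**Step 3: the fourth moment is needed for $H_{iid}$ and $H_{mono}$.** Suppose the sequence is adequate for one of these hypotheses. Suppose also that, along a subsequence, either $KI^4$ is bounded, or $N\le3$ and $w\to0$. By Step 1, both cases give $I\to0$, $w\to0$ and $K\to\infty$. For $H_{mono}$, Step 2 also gives $Nw\to\infty$.

Fix $r\in(0,1)$ and put $\kappa=r\kappa_w$, so that $r\delta w\le\kappa\le Cw$. Fix $L>1$ with $1/L<(1-L^{-2})\beta r$. We construct three laws for pairs.

Let $R$ be the part of $P_+$ contributed by pairs containing a complier. Its mass is at most $2w$, and $P_+-R$ is symmetric. Thus $Q_L-LR$ is symmetric, and it is nonnegative for small $w$. Multiply the probability of each pair containing a complier by $L$, and supply the remainder with fair pairs of noncompliers. The resulting pair has record law $Q_L$, with $Es=Lw$ and $E\tau=L\delta w$. Exchanging the surgeons gives $Q_{-L}$.

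To generate $Q_0$, let $o=(1,0,0,1)$ and use the following two components.

- With probability $\beta\kappa$, use a frozen pair with record $o$.
- With probability $\beta$, use a pair $\{\mathsf A_0,\mathsf N_1\}$ that produces $o$ with probability $(1-\kappa)/2$.

Together they put mass $\beta(1+\kappa)/2\le\beta$ on $o$ and the same mass on its mirror image. The rest of $\bar P$ is symmetric and nonnegative, so fair pairs of noncompliers supply it. This pair has $Es=\beta\kappa$ and $E\tau=-\beta\kappa$.

For each block, draw $x=\pm L$ with probability $1/(2L^2)$ each, and $x=0$ otherwise. Draw its pairs independently from the corresponding construction. Every block obeys exclusion, monotonicity and (1). Under either the sampled or the finite-population definition of $\Lambda_k$,

$$
E\Lambda_k\le\delta Nw\{1/L-(1-L^{-2})\beta r\}\le-cNw,\qquad E\Lambda_k^2\le C(Nw)^2.
$$

For $H_{mono}$, the second bound uses $Nw\ge1$.

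The first three moments of $x$ equal those of a fair sign. Also, the resulting block law satisfies $\mathbb Q\ge(1-L^{-2})\bar P^{\otimes N}$. By (6),

$$
\chi^2(\mathbb P\|\mathbb Q)\le\frac1{1-L^{-2}}\sum_{p=4}^N\binom Np(L\sigma)^{2p}\le CI^4,
$$

and the sum is empty when $N\le3$. Lemma 4 bounds the power by $C\{\alpha+o(1)\}^{1/2}$, with $C$ independent of $\alpha$. This contradicts adequacy.

**Step 4: $H_{weak}$ requires $I\to\infty$.** Since $H_{mono}\subset H_{weak}$, adequacy implies $Nw\to\infty$. Suppose $I$ is bounded, so that $Nw\le C\sqrt N$.

Draw $G$, and draw the first $\lceil N/2\rceil$ pairs from $\mathcal R_t$. Freeze all those with types $\{\mathsf A_0,\mathsf N_0\}$. These have $s=\pm1$ and $\tau=0$. Let $X_1$ be the sum of $Gs_i$ over the first $\lceil N/2\rceil$ pairs.

By Lemma 3, the summands are iid and bounded, with mean $O(w)$ and variance at least $c$. Put $L=24/\delta$ and $\mathcal E'=\{X_1<-LNw\}$. The Berry–Esseen theorem gives $\Pr(\mathcal E')\ge c_1>0$ for large $N$, uniformly in $t$.

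Draw the remaining pairs from $\mathcal R_0$ on $\mathcal E'$, and from $\mathcal R_t$ otherwise. Both choices give the same law for their records, so the block's records have law $\mathbb P$. Exclusion holds, and (1) holds at $r_t\kappa_w$.

Let $X_2$ and $W_2$ be the sums of $Gs_i$ and $G\tau_i$ over the remaining pairs. Conditionally on $\mathcal E'$, for large $N$,

$$
0\le W_2\le X_2,\qquad EW_2\ge\delta Nw/3,\qquad EX_2^2\le2(Nw)^2 .
$$

On $\mathcal E'\cap\{X_2\le LNw\}$, the block has $g_k=-G$. Given $\mathcal E'$, these pairs therefore contribute to $\Lambda_k$ an expected amount of at most

$$
-EW_2+2E(W_2;\,X_2>LNw)\le-\frac{\delta Nw}{3}+\frac{4Nw}{L}=-\frac{\delta Nw}{6}.
$$

All pairs drawn from $\mathcal R_t$ together contribute at most $(1-t)\delta Nw$ in expectation. Hence

$$
E\Lambda_k\le\delta Nw\,(1-t-c_1/6).
$$

Moreover, $|\Lambda_k|$ is at most half the number of $\mathsf C_{01}$ patients, so $E\Lambda_k^2\le2(Nw)^2$. Take $t=1-c_1/12$. Lemma 4 bounds the power at $r_t\kappa_w$ away from one, contradicting adequacy. ∎
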